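# One Algorithm for All Sufficient Conditions in Learning with Dissimilarity Functions

Claude

*Autonomous unpublished manuscript*

**Theories of learning with dissimilarity functions have proceeded one sufficient condition at a time, each with its own algorithm. We treat all conditions of finite order at once, meaning all statements about the joint distribution of the labels and the ranked or quantized dissimilarities of $k$ random examples. Under such a condition, no method can promise an error below the largest Bayes risk of a problem that satisfies it. We give one polynomial-time algorithm that attains this limit for every condition, up to a slack that vanishes polynomially with the sample size. The algorithm is not told the condition and only compares dissimilarities. We also prove that the existence of a large-margin vote, previously known to be sufficient for learning, is necessary. The algorithm learns whenever any comparison-based learner does, at an overhead that is optimal up to a constant in the exponent. Finally, we determine the exact error guaranteed by pseudo-goodness, a condition under which the usual vote can fail completely.**

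## 1 Introduction

Images, strings, and melodies are often easier to compare than to describe. A classifier for such objects may have nothing to work with except a function $d(x,x')$ that measures how unlike two of them are. The basic theoretical questions are which properties of $d$ make learning possible and which algorithm should then be used.

The existing answers are sufficient conditions. Balcan and Blum (2006) and Balcan, Blum, and Srebro (2008) ask that weighted averages of similarity values separate the classes. Wang, Sugiyama, Yang, Hatano, and Feng (2009) use only order. They ask that most examples be nearer to a random example of their own class than to one of the other class, and they derive DBoost, which votes over pairs of examples. Kar and Jain (2011) join the two theories by a transfer function. Perrot and von Luxburg (2019) analyze boosting from triplet comparisons. Each loss used in metric learning supplies another condition, namely that the loss is small (see, e.g., Arora, Khandeparkar, Khodak, Plevrakis, & Saunshi, 2019).

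These results leave open whether a better condition, with a better algorithm, remains to be found. Wang et al. met this question twice. They found the theories based on order and on values to be incomparable. They also examined the weaker requirement that triplets be ordered correctly on average, which they called pseudo-goodness, and showed that their vote can then be worse than guessing.

In this letter, we settle the question for all conditions of finite order. Our results are as follows.

1. Whatever error such a condition guarantees is attained by a large-margin vote (theorems 1 and 2). A condition on $k$ examples needs base classifiers built from $k-1$ examples, and fewer do not suffice.
2. One algorithm, DVote, attains the optimal guarantee of all these conditions simultaneously (theorem 4). This includes conditions on the values of $d$, although the algorithm never sees a value (theorem 5).
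3. A family of problems is learnable from comparisons if and only if its members are uniformly good in a margin sense, and DVote then learns it (theorem 6).
4. Under pseudo-$\gamma$-goodness, the optimal error is the solution $r\in[0,1/2]$ of $(1-2r)(1-4r^2)=\gamma$ (theorem 3).

The proofs use two ideas from elsewhere. One is the duality between maximum entropy and loss minimization (Grünwald & Dawid, 2004). Our loss is the minimax hinge loss of Farnia and Tse (2016), who treat linear constraints on given features. The other is to replace the labels by indistinguishable synthetic ones (Trevisan, Tulsiani, & Vadhan, 2009; Dwork, Kim, Reingold, Rothblum, & Yona, 2021), one example at a time, as in reductions from learning to refutation (Vadhan, 2017; Kothari & Livni, 2018). In our setting no features are given, the constraints are nonlinear in the distribution, and the learner does not know them.

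Section 2 develops the theory, and section 3 gives the algorithm. Section 4 treats values and arbitrary learners, and section 5 concludes.

## 2 Theory

**2.1 Notations.** A *problem* $P=(X,d,\mu,g)$ consists of an instance space $X$, a measurable function $d:X^2\to[0,\infty)$, a distribution $\mu$ on $X$, and the regression function $g(x)=E[y\mid x]$ of a label $y\in\{-1,1\}$. We assume neither symmetry nor the triangle inequality. The Bayes risk is

$$\operatorname{Bayes}(P)=\tfrac12E[1-|g(x)|].$$

We write $I$ for an indicator and $\mathrm{TV}$ for total variation distance, and we set $\operatorname{sgn}0=0$.

The *entries* of a tuple $(x_1,\dots,x_k)$ are the numbers $d(x_i,x_j)$ with $i\ne j$. A *view* of order $k\ge2$ is a measurable function $\pi$ of the entries with finitely many values. The *order view* $\pi_k$ returns their ranking, including ties. The *triplet view* returns $\operatorname{sgn}[d(x_1,x_3)-d(x_1,x_2)]$.

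**2.2 Sufficient Conditions and What They Imply.**

*2.2.1 Conditions of Finite Order.* We first define the conditions to be considered and the best guarantee that each could give.

**Definition 1.** *The profile $T_\pi(P)$ is the distribution of $(\pi(x_1,\dots,x_k),y_1,\dots,y_k)$ for $k$ independent examples. A condition on $\pi$ is any set $\mathcal C$ of profiles. A problem satisfies $\mathcal C$ if its profile lies in $\mathcal C$.*

Bounds on pair, triplet, or quadruplet accuracy are conditions in this sense. So is a bound on the error of the nearest neighbor rule trained on $k-1$ examples, and so is any logical combination of such statements.

**Definition 2.** *The guarantee of $\mathcal C$ with slack $\alpha\ge0$ is*

$$R(\mathcal C,\alpha)=\sup\{\operatorname{Bayes}(Q):\ \mathrm{TV}(T_\pi(Q),T)\le\alpha\text{ for some }T\in\mathcal C\},$$

*where $Q$ ranges over all problems.*

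No method can promise an error below $R(\mathcal C,0)$ on all problems satisfying $\mathcal C$. This holds even for a method that sees the objects themselves and knows their distribution.

The slack is a mild allowance. Suppose $\mathcal C_a$ says that a loss with values in $[0,1]$ has mean at most $a$. Then $R(\mathcal C_a,\alpha)\le R(\mathcal C_{a+\alpha},0)$. By monotonicity, this tends to $R(\mathcal C_a,0)$ as $\alpha\to0$ for all but countably many $a$.

*2.2.2 Votes and Goodness.* A random *probe* for $\pi$ is $t=(i,a_1,\dots,a_{k-1})$. The position $i$ is uniform in $\{1,\dots,k\}$, and the *landmarks* $a_j$ are drawn independently from $\mu$. The *answer* $t(x)$ is the value of $\pi$ on the tuple obtained by inserting $x$ among the landmarks at position $i$. Let $J_\pi$ bound the number of different answers that any one probe can give.

For the order view, $2(k-1)$ new entries are inserted into a ranking, each in at most $2k^2$ ways. We can therefore take

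$$J_{\pi_k}=(2k^2)^{2(k-1)}. \tag{2.1}$$

A *vote* is a function

$$F(x)=E_t[w(t,t(x))],\qquad |w|\le1,$$

with $w$ measurable. The set $\mathcal F_\pi$ of votes is convex and symmetric, and it contains the constants in $[-1,1]$.

**Definition 3.** *A problem is $(\epsilon,\gamma)$-good for $\pi$ if $P(yF(x)<\gamma)\le\epsilon$ for some $F\in\mathcal F_\pi$.*

We measure a real-valued predictor $f$ by

$$L(f)=E\,\ell(y,f(x)),\qquad \ell(y,s)=\tfrac12\big(\max\{1,|s|\}-ys\big).$$

The loss $\ell$ is nonnegative, and it is convex and 1-Lipschitz in $s$. If $\theta$ is uniform in $[-1,1]$, then for every $\delta\ge0$,

$$P_\theta\big(y(s-\theta)\le\delta\big)\le\tfrac12(1-ys)_++\tfrac\delta2\le\ell(y,s)+\tfrac\delta2. \tag{2.2}$$

The next theorem is the basis of everything that follows. If no vote has small loss, then some problem with almost the same profile has large Bayes risk.

**Theorem 1.** *Let $P$ satisfy a condition $\mathcal C$ on a view $\pi$ of order $k$. For every $\alpha>0$,*

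$$\inf_{c\ge0,\ F\in\mathcal F_\pi}\Big[L(cF)+\frac{c\alpha}{k}\Big]\le R(\mathcal C,\alpha).$$

**Proof.** For a bounded function $\Delta$ on $X$, put

$$N(\Delta)=E_t\sum_p\big|E_x[\Delta(x)I(t(x)=p)]\big|=\max_{F\in\mathcal F_\pi}E_x[\Delta(x)F(x)].$$

The maximum is attained by taking $w(t,p)$ to be the sign of the inner expectation. For measurable $h:X\to[-1,1]$, let $P_h=(X,d,\mu,h)$. We first show that

$$\mathrm{TV}(T_\pi(P),T_\pi(P_h))\le\tfrac k2N(h-g). \tag{2.3}$$

Draw $x_1,\dots,x_k$ from $\mu$. Let $T_i$ be the distribution of the view and the labels when the first $i$ labels follow $h$ and the others follow $g$. Thus $T_0=T_\pi(P)$ and $T_k=T_\pi(P_h)$.

The examples other than the $i$th have the same distribution in the experiments defining $T_{i-1}$ and $T_i$. Condition on them. They determine a probe $t$ with position $i$, and the two probabilities of the event $\{t(x_i)=p,\ y_i=y\}$ differ by

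$$\tfrac y2E_x[(h-g)(x)I(t(x)=p)].$$

The conditional total variation distance is therefore $\frac12\sum_p|E_x[(h-g)(x)I(t(x)=p)]|$. Averaging over the other examples and summing over $i$ proves inequality 2.3.

Next, $\max\{1,|s|\}=\max_{|u|\le1}(1-|u|+us)$ for every real $s$. Hence

$$L(f)=\max_h\Big\{\operatorname{Bayes}(P_h)+\tfrac12E[(h-g)f]\Big\}.$$

The functions $h$ form a convex, weakly compact subset of $L^2(\mu)$. The expression in braces is concave and norm continuous in $h$, so it is weakly upper semicontinuous. It is affine and continuous in $f$. The pairs $(c,f)$ with $c\ge0$ and $f\in c\mathcal F_\pi$ form a convex set. Under these hypotheses the minimax theorem of Sion (1958) exchanges infimum and maximum, giving

$$\inf_{c,F}\Big[L(cF)+\frac{c\alpha}k\Big]=\max_h\Big\{\operatorname{Bayes}(P_h)+\inf_{c\ge0}c\Big(\frac\alpha k-\frac{N(h-g)}2\Big)\Big\}.$$

The inner infimum is $0$ if $N(h-g)\le2\alpha/k$ and is $-\infty$ otherwise. In the first case, inequality 2.3 gives $\operatorname{Bayes}(P_h)\le R(\mathcal C,\alpha)$. ∎

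Goodness is thus implied by every sufficient condition of finite order, with arbitrarily small loss in error and with a margin linear in the slack.

**Theorem 2.** *Let $P$ satisfy a condition $\mathcal C$ on a view $\pi$ of order $k$, and let $\alpha,\delta\in(0,1]$. Then $P$ is $\big(R(\mathcal C,\alpha)+\delta,\ \delta\alpha/(2k)\big)$-good for $\pi$.*

**Proof.** By theorem 1, choose $c$ and $F$ with $L(cF)+c\alpha/k\le R(\mathcal C,\alpha)+\delta/2$. The right side is at most 1, so $c\le k/\alpha$. By inequality 2.2, some $\theta\in[-1,1]$ satisfies

$$P\big(y(cF(x)-\theta)\le\delta\big)\le R(\mathcal C,\alpha)+\delta.$$

The function $(cF-\theta)/(c+1)$ is a vote, and $\delta/(c+1)\ge\delta\alpha/(2k)$. ∎

**2.3 Discussions of the Conditions.**

*2.3.1 Comparison to Previous Theory.* Wang et al. (2009) call $d$ $(\epsilon,\gamma,B)$-good if the comparison of $d(x,a)$ with $d(x,b)$ is correct with probability at least $(1+\gamma)/2$, for all but an $\epsilon$ fraction of the examples. Here $a$ and $b$ come from the two classes, each reweighted by a density at most $\sqrt B$. If the class probabilities are $p_+$ and $p_-$, the pair $(a,b)$ has density at most $B/(p_+p_-)$ with respect to $\mu\times\mu$. Their condition therefore implies $(\epsilon,\ p_+p_-\gamma/(3B))$-goodness for the triplet view.

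Their vote puts the test point only in the first position of the triplet. Definition 3 also allows the other positions, which compare $d(a,x)$ with $d(a,b)$, and it allows arbitrary bounded weights on pairs. With these additions, theorem 2 says that votes over pairs capture every sufficient condition on the triplet view.

For general $k$, the number of landmarks in theorem 1 cannot be reduced. The example below uses the secret sharing scheme of Shamir (1979).

**Proposition 1.** *For every $k\ge3$ and $\epsilon>0$, there is a problem with the following properties.*

1. *The function $d$ is a metric, and the problem satisfies a condition $\mathcal C$ of order $k$ with $R(\mathcal C,\alpha)\le\epsilon+\alpha$ for all $\alpha$.*
2. *Every classifier based on the distances to $k-2$ fixed objects has error $1/2$. Consequently, $L(cF)\ge1/2$ for every $c\ge0$ and every vote $F$ of order less than $k$.*

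**Proof.** Let $\mathbb F$ be a finite field of even size at least $k^2/\epsilon$. An object is $x=(u,p,s)$, where $u\in\mathbb F$, $p$ is a polynomial over $\mathbb F$ of degree at most $k-2$, and $s\in[0,1]$. The three components are independent and uniform. The label says whether the coefficient of degree $k-2$ lies in a fixed half of $\mathbb F$.

For $x\ne x'$, let $d(x,x')\in[1,2]$ be an injective code of the unordered pair $\{(u,p(u')),(u',p'(u))\}$, and put $d(x,x)=0$. This is a metric with finitely many values. Let $\pi$ report the entries, mapping all other numbers to one extra symbol.

With probability at least $1-\epsilon$, the elements $u_1,\dots,u_k$ are distinct. Then $u_i$ is the only first coordinate common to all the entries involving $x_i$. The view thus reveals $p_1$ at $k-1$ known points, which determines $y_1$. The error of this decoding rule is a probability under the profile, so it is at most $\epsilon+\alpha$ on every problem whose profile is within $\alpha$. This proves part 1 with $\mathcal C=\{T_\pi(P)\}$.

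The distances from $x$ to $k-2$ fixed objects depend, almost surely, only on $u$ and on the values of $p$ at $k-2$ points. These are independent of the coefficient of degree $k-2$. Hence each such classifier has error $1/2$, and $E[yF(x)]=0$ for every vote of lower order. ∎

*2.3.2 Pseudo-Good Dissimilarity Functions.* A problem is pseudo-$\gamma$-good if

$$P\big(d(x,x')<d(x,x'')\mid y'=y,\ y''=-y\big)\ge(1+\gamma)/2,$$

where all three examples are random. This is a condition $\mathcal C_\gamma$ on the triplet view, and we can compute its guarantee exactly. The function $\kappa(r)=(1-2r)(1-4r^2)$ decreases from 1 to 0 on $[0,1/2]$. Let $r_\gamma$ be the point of this interval where $\kappa(r_\gamma)=\gamma$.

**Theorem 3.** *For $0<\gamma\le1$, we have $R(\mathcal C_\gamma,0)=r_\gamma$ and $R(\mathcal C_\gamma,\alpha)\le r_\gamma+\sqrt{8\alpha}$. The value $r_\gamma$ is attained by a problem in which $d$ is a metric.*

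**Proof.** Consider any problem with Bayes risk $r>0$ and class probabilities $p_\pm$. Let $A$ be the event $y'=y=-y''$, which has probability $p_+p_-$. Put

$$S=\operatorname{sgn}[d(x,x'')-d(x,x')],\qquad \Gamma=E[S\mid A].$$

Conditioning on $A$ does not change the distribution of $(x,y)$. Therefore

$$\Gamma=E[g(x)a(x)],\qquad a(x)=E\operatorname{sgn}[d(x,x^-)-d(x,x^+)],$$

where $x^+$ and $x^-$ are independent draws from the two classes.

The measure $\frac12(1-|g|)\mu$ has mass $r$, and it lies below both $\frac12(1+g)\mu$ and $\frac12(1-g)\mu$. We can thus generate $x^+$ and $x^-$ so that, with probability $r^2/(p_+p_-)\ge4r^2$, they are independent draws from one and the same distribution. On that event the sign has mean zero. Hence $|a(x)|\le1-4r^2$ for every $x$, and

$$\Gamma\le(1-4r^2)E|g|=\kappa(r). \tag{2.4}$$

Now suppose that the profile is within $\alpha$ of $\mathcal C_\gamma$ and that $r>r_\gamma$. The variable $I(A)(S-\gamma)$ has nonnegative mean under every profile in $\mathcal C_\gamma$, and its range has length 2. So $p_+p_-(\gamma-\Gamma)\le2\alpha$. Also $p_+p_-\ge r/2$, and $-\kappa'(s)=2(1-2s)(1+6s)\ge2(1-2s)$. With inequality 2.4, these give

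$$2\alpha\ge\frac r2\big(\kappa(r_\gamma)-\kappa(r)\big)\ge(r-r_\gamma)\,r\,(1-r-r_\gamma)\ge\frac{(r-r_\gamma)^2}4.$$

The last step holds because $r$ and $1-r-r_\gamma$ are both at least $r-r_\gamma$, and their sum is at least $1/2$. This proves the upper bound for every $\alpha\ge0$.

For the lower bound, write $r=r_\gamma$. Let $x=(s,u)$, where $s$ equals $-1,0,1$ with probabilities $\frac12-r,\ 2r,\ \frac12-r$, and $u$ is independent and uniform in $[0,1]$. Put $g(x)=s$, so that the Bayes risk is $r$. For $x\ne x'$, let

$$d(x,x')=4-ss'+(u+u')/4.$$

These values lie in $[3,5.5]$, so setting $d(x,x)=0$ gives a metric. Ties have probability zero. Given $A$, the comparison is a fair coin if $s=0$ or if $s'=s''=0$, and otherwise it is correct. Hence $\Gamma=(1-2r)(1-4r^2)=\gamma$. ∎

Since $\kappa(r)\le2(1-2r)^2$, we have $r_\gamma\le1/2-\sqrt{\gamma/8}$. The advantage over guessing is thus of order $\sqrt\gamma$, whereas a single random comparison has advantage $\gamma/2$. For example, a triplet accuracy of 60% guarantees a classification accuracy of about 67.4%.

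The other positions of the triplet are needed for this. Take balanced deterministic labels. Give each positive object the mark $s=1$, and give each negative object the mark $s=-1$ with probability $\gamma$ and $s=1$ otherwise. Let $d(x,x')=2-sy'+u'/2$, where $u'$ is an independent uniform tag in $[0,1]$. The problem is pseudo-$\gamma$-good, because $\Gamma=E[ys]=\gamma$ and ties have probability zero. But the function $d(x,\cdot)$ depends only on $s$. Every classifier that sees $x$ only through this function, including every output of DBoost, has error at least $(1-\gamma)/2$.

## 3 The DVote Algorithm

Theorem 1 suggests drawing random probes and minimizing a regularized empirical loss. Probes of different orders can be mixed, so the order need not be known.

Let $\omega$ be a distribution on a countable set of views. The *default* is $\omega(\pi_k)=2^{1-k}$ for $k\ge2$. Figure 1 gives the algorithm.

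> **Input:** $m\ge3$ labeled examples $(x_i,y_i)$, and access to further independent objects, whose labels are not used.
>
> 1. For $j=1,\dots,m$, draw a view from $\omega$, and then draw a probe $t_j$ for that view with fresh landmarks.
> 2. Represent $x$ by the unit vector $\Phi(x)$ with coordinates $\Phi_{j,p}(x)=m^{-1/2}I(t_j(x)=p)$.
> 3. With $\lambda=5\sqrt{(\ln m)/m}$, find $\hat v$ minimizing
> $$\frac1m\sum_{i=1}^m\ell\big(y_i,\langle v,\Phi(x_i)\rangle\big)+\lambda\|v\|_2.$$
> 4. Draw $\theta$ uniformly from $[-1,1]$.
>
> **Output:** the classifier that predicts $1$ if $\langle\hat v,\Phi(x)\rangle>\theta$ and $-1$ otherwise.

Figure 1: The DVote algorithm.

The output is a weighted vote of $m$ base classifiers, one for each probe. With the default $\omega$, the expected number of landmarks is $2m$, and only comparisons between dissimilarities are used.

The minimizer in step 3 lies in the span of the $\Phi(x_i)$, so this step is a convex program in $m$ variables. Its kernel is the fraction of probes on which two objects agree, a higher-order relative of the triplet kernels of Kleindessner and von Luxburg (2017). The expected running time is therefore polynomial in $m$. We analyze an exact minimizer. Any optimization error is simply added to the bound.

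**Theorem 4.** *For every problem $P$, every view $\pi$ of any order $k$ with $\omega(\pi)>0$, and every condition $\mathcal C$ on $\pi$ that $P$ satisfies, the expected error of DVote is at most*

$$R(\mathcal C,k\beta_\pi)+\frac1m,\qquad\text{where }\beta_\pi=6\sqrt{\frac{J_\pi\ln m}{\omega(\pi)\,m}}.$$

**Proof.** We show that for all $c\ge0$ and $F\in\mathcal F_\pi$,

$$E[\text{error}]\le L(cF)+c\beta_\pi+1/m. \tag{3.1}$$

Theorem 1 with $\alpha=k\beta_\pi$ then gives the claim.

Fix the probes. Write $f_v=\langle v,\Phi\rangle$, and let $\hat E$ and $\hat L$ denote averages over the labeled sample. Define

$$D=\sup_{\|u\|\le1,\ 0\le b\le1}(E-\hat E)\,\tfrac12\big[(|f_u(x)|-b)_+-yf_u(x)\big].$$

Since $\ell(y,s)=\frac12+\frac12[(|s|-1)_+-ys]$ and $|f_u|\le1$, taking $u=v/\|v\|$ and $b=\min\{1,1/\|v\|\}$ shows that

$$L(f_v)-\hat L(f_v)\le\|v\|D\quad\text{for every }v.$$

We bound $D$ by symmetrization, contraction, and McDiarmid's inequality (see Shalev-Shwartz & Ben-David, 2014, chap. 26). The functions $f_u$ have Rademacher complexity at most $m^{-1/2}$, and so do the constants $b$. By contraction, the functions $(|f_u|-b)_+$ have complexity at most $2m^{-1/2}$. Symmetrization gives $ED\le3m^{-1/2}$. Changing one example changes $D$ by at most $2/m$. Hence, with probability at least $1-1/m$,

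$$D\le\frac{3+\sqrt{2\ln m}}{\sqrt m}\le\lambda.$$

On this event, every vector $v^*$ satisfies

$$L(f_{\hat v})\le\hat L(f_{\hat v})+\lambda\|\hat v\|\le\hat L(f_{v^*})+\lambda\|v^*\|.$$

By inequality 2.2, the error averaged over $\theta$ is at most $L(f_{\hat v})$. Outside the event the error is at most 1, and the right side above is always nonnegative. So if $v^*$ depends only on the probes,

$$E[\text{error}]\le E\big[L(f_{v^*})+\lambda\|v^*\|\big]+1/m. \tag{3.2}$$

Let $F$ have weight function $w$. If probe $j$ uses the view $\pi$ and can give the answer $p$, put

$$v^*_{j,p}=\frac{c\,w(t_j,p)}{\omega(\pi)\sqrt m},$$

and otherwise put $v^*_{j,p}=0$. Then $E\|v^*\|^2\le c^2J_\pi/\omega(\pi)$.

For each $x$, the value $f_{v^*}(x)$ is an average of $m$ independent terms with mean $cF(x)$ and second moment at most $c^2/\omega(\pi)$. Because $\ell$ is 1-Lipschitz,

$$E\,L(f_{v^*})\le L(cF)+\frac{c}{\sqrt{\omega(\pi)m}}.$$

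Substituting both estimates into inequality 3.2 proves inequality 3.1. ∎

A view that is a function of $\pi_k$ is covered by the default algorithm, since applying a function cannot increase total variation distance. Thus, for every fixed $k$, DVote attains the guarantee of every condition on comparisons among $k$ examples, with slack $O(\sqrt{(\ln m)/m})$.

This slack is optimal up to the logarithm. On a one-point space with $g=\pm1/(2\sqrt m)$, every learner has excess error $\Omega(m^{-1/2})$ for one of the two signs, by the usual bound for testing a biased coin. Yet the condition consisting of the true profile has $R(\mathcal C,\alpha)\le\operatorname{Bayes}(P)+\alpha$.

Theorems 3 and 4 together settle what can be learned from pseudo-goodness.

**Corollary 1.** *On every pseudo-$\gamma$-good problem, default DVote has expected error at most $r_\gamma+O\big(((\ln m)/m)^{1/4}\big)$, with an absolute implied constant. No method can guarantee an error below $r_\gamma$.*

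## 4 Consequences of the Theory

**4.1 Order Is Enough.** A condition may refer to the values of $d$, which default DVote cannot see. The algorithm is optimal for such conditions too, because pairs of landmarks can serve as measuring rods.

**Theorem 5.** *Partition $[0,\infty)$ into $q$ intervals. Let $\pi$ be a view of order $k$ determined by the ranking of the entries and by the intervals that contain them. Suppose that $P$ satisfies a condition $\mathcal C$ on $\pi$, and let $\alpha\in(0,1]$. If $m\ge(kq/\alpha)^{Ck^2}$, where $C$ is an absolute constant, then default DVote has expected error at most $R(\mathcal C,\alpha)+1/m$.*

**Proof.** Put $e=2(k-1)$, $M=q^e$, and $\eta=\alpha/(4ekM)$. Let $Z$ be the dissimilarity of two independent objects.

We first imitate the test $Z\in H$, where $H$ is an initial segment of $[0,\infty)$. If $P(Z\in H)\le\eta$, we always answer no. Otherwise let

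$$H'=\{z\in H:\ P(Z\in H,\ Z>z)\le\eta\}.$$

Approaching $\inf H'$ from the left shows that $P(Z\in H')\ge\eta$. For any $z\in H'$, the tests $Z\le z$ and $Z\in H$ disagree with probability at most $\eta$. We can therefore compare $Z$ with $d(b,b')$, where the pair $(b,b')$ is drawn conditionally on $d(b,b')\in H'$. The distribution of this pair has density at most $1/\eta$ with respect to $\mu\times\mu$.

Now fix $F\in\mathcal F_\pi$. In a probe, $e$ entries involve the test point, and each is distributed as $Z$. Let $\sigma$ range over the $M$ ways to assign intervals to these entries, and let $I_\sigma$ indicate that the assignment is correct. Given $t$ and $\sigma$, the answer is determined by the ranking $\rho$ of the entries. Hence

$$F(x)=\sum_\sigma E_t[w_\sigma(t,\rho)I_\sigma],\qquad|w_\sigma|\le1.$$

Each $I_\sigma$ is determined by $2e$ tests of the form above. Imitate each test with its own independent pair, average over the pairs, and call the resulting function $G$. A union bound gives

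$$E|G(x)-F(x)|\le2e\eta M=\alpha/(2k).$$

Each term of $G$ uses $k-1+4e$ landmarks, whose joint density is at most $\eta^{-2e}$. It depends on $x$ only through the ranking of all the entries. That ranking determines the answer for every position of $x$, so the average over positions can be placed inside the weight function. Thus $G=M\eta^{-2e}F'$ for a vote $F'$ of the view $\pi'=\pi_{k+4e}$.

Inequality 3.1 now gives

$$E[\text{error}]\le L(cF)+\frac{c\alpha}{2k}+cM\eta^{-2e}\beta_{\pi'}+\frac1m.$$

By equation 2.1 and the assumption on $m$, we have $M\eta^{-2e}\beta_{\pi'}\le\alpha/(2k)$ when $C$ is large enough. Theorem 1 completes the proof. ∎

By rounding the entries, the theorem also covers every Lipschitz loss of a bounded dissimilarity on a fixed number of examples, with a polynomial sample size. Particular conditions on order and on values may be incomparable, but one algorithm based on order is optimal for both kinds.

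**4.2 A Necessary and Sufficient Condition.** A *comparison learner* with $n$ examples is any randomized rule that predicts a test label from $n$ training labels and the order view of the $n+1$ objects. We place no restriction on its computation or its prior knowledge.

**Theorem 6.** *If some comparison learner with $n\ge2$ examples has expected error at most $\epsilon$ on $P$, then default DVote has expected error at most $\epsilon+n^{O(n)}\sqrt{(\ln m)/m}$ on $P$.*

*Moreover, for every family $\mathcal G$ of problems and every $\epsilon\ge0$, the following are equivalent.*

1. *For each $\delta>0$, some comparison learner has expected error at most $\epsilon+\delta$ on all of $\mathcal G$.*
2. *For each $\delta>0$, there are $k$ and $\gamma>0$ such that every problem in $\mathcal G$ is $(\epsilon+\delta,\gamma)$-good for $\pi_k$.*
3. *For each $\delta>0$ and all sufficiently large $m$, default DVote has expected error at most $\epsilon+\delta$ on all of $\mathcal G$.*

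**Proof.** The expected error of a given learner is the mean, under the profile for $\pi_{n+1}$, of a function with values in $[0,1]$. Let $\mathcal C$ be the condition that this mean is at most $\epsilon$. On a problem within $\alpha$ of $\mathcal C$, the learner has error at most $\epsilon+\alpha$. No learner beats the Bayes risk, so

$$R(\mathcal C,\alpha)\le\epsilon+\alpha.$$

Theorem 4 and equation 2.1 now give the first assertion, and with it the implication from 1 to 3. Theorem 2 gives the implication from 1 to 2.

For the implication from 3 to 1, stop DVote if it asks for more than $2m/\delta$ landmarks. This makes it a comparison learner and adds at most $\delta$ to its error.

Finally, assume 2, and let $F$ be the vote for a given problem. Build $\Phi$ with $\omega$ concentrated on $\pi_k$, and write $J=J_{\pi_k}$. Minimize the empirical mean of the ramp loss $\min\{1,(1-yf_v(x)/\gamma)_+\}$ over $\|v\|\le\sqrt J$, and predict by the sign of $f_v$. The vector $v^*$ from the proof of theorem 4, with $c=1$, is feasible and satisfies $E|f_{v^*}-F|\le m^{-1/2}$. The ramp loss is $1/\gamma$-Lipschitz, dominates the classification error, and vanishes at margin $\gamma$. Symmetrization and contraction therefore bound the expected error by

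$$\epsilon+\delta+\frac{1+2\sqrt J}{\gamma\sqrt m},$$

which proves 1. ∎

The learner in the first assertion may have been designed for the single problem $P$. Competing with such a learner must cost $n^{\Omega(n)}$ examples.

**Proposition 2.** *For all large $n$, there is a family of problems, each of which has a comparison learner with $n$ examples and expected error at most $0.01$. Every single learner with at most $n^{n/20}$ examples has expected error at least $0.49$ on some member, even if it sees the objects.*

**Proof.** Let $q=\lfloor n^{1/4}\rfloor$ and $M=q^{\lfloor n/4\rfloor}$. Fix a table $H:\{1,\dots,M\}\times\mathbb Z_q^8\to\mathbb Z_q$ in which any two rows agree on at most a fraction $q^{-1/2}$ of the columns. Such a table exists for large $n$, because in a random table a given pair of rows fails with probability at most $(3/\sqrt q)^{q^{15/2}}<M^{-2}$.

An object is a uniformly random $x=(z,u,v)$, with name $z\in\{1,\dots,M\}$, $u=(u_0,\dots,u_7)\in\mathbb Z_q^8$, and $v\in\mathbb Z_q$. Identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. Let $d(x,x')$ be the lexicographic rank of

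$$\big(v',\ u_{v'\bmod8},\ H(z,u')+v\big)\in\mathbb Z_q^3.$$

The label is $\sigma(z)$, and the family has one problem for each function $\sigma$.

The dissimilarity of two independent objects is uniform on $q^3\le n^{3/4}$ values. With probability $1-o(1)$, all these values occur among $\lfloor n/2\rfloor$ disjoint training pairs, so the ranking reveals every entry. With probability $1-o(1)$, each residue of $v$ modulo 8 also occurs at least twice in the training sample. The entries then reveal $u$ and $v$ for every object. They therefore reveal the row of the test name at $n$ independent uniform columns.

Another name fits these data with probability at most $Mq^{-n/2}=o(1)$. A learner that knows $\sigma$ thus has error $o(1)$.

If $\sigma$ is uniformly random, the label of a name absent from the sample is a fair coin. A learner with $m$ examples then has average error at least $(1-m/M)/2$. Since $M=n^{(1/16-o(1))n}$, the claim follows. ∎

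## 5 Conclusion

For conditions of finite order, there is no need to design a new algorithm for each condition. Its optimal guarantee is the largest Bayes risk that it permits. Up to a vanishing slack, a large-margin vote attains that guarantee, and one convex program finds the vote from comparisons alone. Evaluating a proposed condition becomes an extremal problem about distributions, which we solved for pseudo-goodness.

The sample bounds are polynomial for fixed order and exponential in the order, and proposition 2 shows that this growth is unavoidable in general. Conditions that impose a margin on most individual points, including the $(\epsilon,\gamma,B)$-goodness of Wang et al. with $\epsilon>0$, do not have a fixed order. Theorem 6 covers them, but we do not obtain a polynomial-time guarantee of error $\epsilon+\delta$ for them.
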